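# NECESSARY AND SUFFICIENT CONDITIONS FOR ADAPTIVE KERNEL ESTIMATION OF A PEAK

Claude

*Autonomous unpublished manuscript*

Kernel estimates of the location and size of a peak, viewed as processes in their bandwidths, are known to have a Gaussian limit if the kernel is very smooth and the errors have enough moments. For an equidistant design, a nondegenerate peak of smoothness $\beta>2$ and any $r>2$, we determine all compactly supported kernels of bounded variation and adequate order for which this holds under every error law with a finite $r$th moment. They are characterized by a square integrable derivative, an entropy condition and a weighted Hölder condition of order $2(\beta-r)/\{r(\beta-2)\}$. If one of these fails, then for some such error law a consistently chosen bandwidth loses even the rate of convergence. If the derivative of the kernel has bounded variation, a finite variance suffices. For such kernels and nonvanishing leading bias, we construct bandwidths that attain the optimal limit law at each fixed regression function when only an upper bound for $\beta$ is known.

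*Key words and phrases.* Mode, bandwidth process, plug-in bandwidth, moment conditions, strong approximation.

**1. Introduction.** A peak of a curve is summarized by its location and its size, and both can be estimated by smoothing noisy measurements and maximizing the result. In practice the amount of smoothing is chosen from the same measurements. To describe the estimates that are actually computed, one therefore needs a limit theorem that is uniform in the bandwidth.

We observe

$$y_i=g(x_i)+\varepsilon_i,\qquad (i-1)/n\le x_i\le i/n,\qquad i=1,\dots,n. \tag{1.1}$$

The errors are i.i.d., and their law, which does not depend on $n$, has mean zero and variance $\sigma^2\in(0,\infty)$. For a kernel $K$ and a bandwidth $w$, let

$$\hat g_K(x,w)=\frac1w\sum_{i=1}^n y_i\int_{(i-1)/n}^{i/n}K\Big(\frac{x-u}{w}\Big)\,du. \tag{1.2}$$

Müller (1989), continuing Müller (1985), proved that the location and size of the peak of (1.2) converge jointly to a Gaussian process indexed by the bandwidths. He concluded that consistent estimates of the optimal bandwidths may be substituted for them without loss. His theorem assumes $g\in\mathscr C^{k+1}$, a symmetric kernel of order $k$ with a Lipschitz second derivative on $\mathbb R$, and $E|\varepsilon_1|^r<\infty$ for some $r>2+2/k$. The use of bandwidth processes goes back to Krieger and Pickands (1981) and Abramson (1982).

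Functional limit theorems of this kind were later obtained for spectral densities by Müller and Prewitt (1992) and for random designs by Ziegler (2004). Facer and Müller (2003) treated peaks in several dimensions. For modes of densities, see Eddy (1980), Romano (1988) and Yamasaki and Tanaka (2023). These papers give sufficient conditions for a normal limit. In the other direction, Chernoff (1964) found a nonnormal limit for the uniform kernel, and Grund and Hall (1995) found the exact moment condition for $L^p$ convergence of a density mode estimate. We know of no earlier necessary and sufficient conditions for the functional limit theorem or for the plug-in principle.

We give such conditions for every moment order $r>2$ (Theorem 1). They reveal an exact exchange between the moments of the errors and the roughness of the kernel. They also show that the functional limit theorem is equivalent to a much weaker looking property, namely that consistent bandwidth estimates preserve the rate of convergence. For kernels whose derivative has bounded variation we need only a finite variance (Theorem 2). This contains Müller's theorem for all $k\ge2$, without symmetry of the kernel and with smoothness of $g$ assumed only at the peak.

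Section 2 defines the processes, Section 3 states the results and Section 4 proves them. Section 5 gives efficient bandwidths that do not require the smoothness of $g$ to be known. Two devices in the proofs are borrowed: approximating the localized curve estimate by a random parabola, from Eddy (1980), and splitting the errors by size, from Fuk and Nagaev (1971).

**2. Location and size as processes in the bandwidths.** We write $\Rightarrow$ for weak convergence in the supremum norm, using outer probabilities where necessary, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R)$. The following is assumed throughout.

ASSUMPTION A. (i) The function $g$ is continuous on $[0,1]$. It has a unique maximizer $\theta$, which is interior to a compact interval $I\subset(0,1)$. For some real $\beta>2$,

$$g(\theta+x)=P(x)+\varphi(x)+o(|x|^\beta),\qquad x\to0, \tag{2.1}$$

where $P$ is a polynomial of degree less than $\beta$ with $P'(0)=0$ and $P''(0)=-\kappa<0$, and $\varphi(x)=|x|^\beta\varphi(\operatorname{sign}x)$.

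(ii) The kernels $K$ and $L$ have bounded variation, vanish outside $[-1,1]$ and integrate to 1. For a fixed $\alpha\in[2,\beta]$ and integers $j$,

$$\int v^jK(v)\,dv=0\quad(1\le j<\beta-1),\qquad \int v^jL(v)\,dv=0\quad(1\le j<\alpha).$$

We use $K$ for the location and $L$ for the size. Let $\hat\theta(w)$ be the smallest maximizer of $\hat g_K(\cdot,w)$ over $I$, and put

$$b=n^{-1/(2\beta+1)},\qquad c=n^{-1/(2\alpha+1)}.$$

For $s\in S=[s_a,s_b]$ and $t\in T=[t_a,t_b]$, where $0<s_a<s_b$ and $0<t_a<t_b$, define

$$X_n(s)=b^{1-\beta}\{\hat\theta(sb)-\theta\},\qquad Y_n(s,t)=c^{-\alpha}\{\hat g_L(\hat\theta(sb),tc)-g(\theta)\}. \tag{2.2}$$

The processes of Müller (1989) correspond to $\beta=k+1$, $\alpha=k$ and $L=K$. The choice $\alpha=\beta$ gives the size the faster rate $n^{-\beta/(2\beta+1)}$. Akhavan, Gogolashvili and Tsybakov (2024) show that this rate is minimax for strongly concave Hölder functions under random design.

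Let $P_0$ be the part of $P$ of degree less than $\alpha$. Put $\psi=\varphi$ if $\alpha=\beta$. Otherwise let $\psi$ be the term of degree $\alpha$ in $P$, or zero if there is none. Then $g(\theta+x)=P_0(x)+\psi(x)+o(|x|^\alpha)$. The bias constants are

$$B_K=\int K(v)\varphi'(-v)\,dv,\qquad B_L=\int L(v)\psi(-v)\,dv.$$

Let $W$ and $\widetilde W$ be two-sided standard Brownian motions, independent if $\alpha<\beta$ and identical if $\alpha=\beta$. When $K'\in L^2$, define

$$
\begin{aligned}
X(s)&=\frac{s^{\beta-1}B_K+\sigma G(s)}{\kappa},\qquad G(s)=\frac1{s^2}\int K'\Big(-\frac vs\Big)\,dW(v),\\
Y(t)&=t^\alpha B_L+\frac\sigma t\int L\Big(-\frac vt\Big)\,d\widetilde W(v).
\end{aligned} \tag{2.3}
$$

Thus $X$ and $Y$ are independent if $\alpha<\beta$, and also if both kernels are symmetric. If $B_K\ne0$ and $B_L\ne0$, then $EX(s)^2$ and $EY(t)^2$ are minimized at

$$s^*=\Big(\frac{3\sigma^2\|K'\|_2^2}{(2\beta-2)B_K^2}\Big)^{1/(2\beta+1)},\qquad t^*=\Big(\frac{\sigma^2\|L\|_2^2}{2\alpha B_L^2}\Big)^{1/(2\alpha+1)}. \tag{2.4}$$

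**3. The functional limit theorem and its converse.** For $r\ge2$ put

$$\mu=\frac{2(\beta-r)}{r(\beta-2)},$$

and consider the following conditions.

**(K1)** After a change on a null set, $K$ is absolutely continuous on $\mathbb R$ and $K'\in L^2$.

**(K2)** With $d(\tau)=\|e^{\tau/2}K'(e^\tau\,\cdot)-K'\|_2$ and $\lambda$ denoting Lebesgue measure,

$$\int_0^1\Big(\log\frac1{\lambda\{\tau\in[0,1]:d(\tau)\le x\}}\Big)^{1/2}dx<\infty.$$

**(K3)** There is a constant $C$ such that

$$|K(x+z)-K(x)|\le C|x|^{-1/r}|z|^\mu\qquad(x\neq0,\ 0<|z|\le1).$$

Condition (K2) holds whenever $d(\tau)=O(\tau^\eta)$ for some $\eta>0$. By (K1), $K$ is Hölder continuous of order $1/2$. Hence (K3) follows from (K1) when $\mu\le1/2$, that is, when

$$r\ge r_0:=\frac{4\beta}{\beta+2}.$$

Note that $2<r_0<4$.

THEOREM 1. *Let Assumption* A *hold, and fix $r>2$ and $s_0\in(s_a,s_b)$. The following statements are equivalent.*

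(a) *For every error law with $E|\varepsilon_1|^r<\infty$, the process $(X_n,Y_n)$ converges weakly in the supremum norm to a Gaussian process with continuous paths.*

(b) *For every such law and every sequence of $S$-valued measurable functions $\hat s$ of the data with $\hat s\to_p s_0$, we have $X_n(\hat s)=O_p(1)$.*

(c) *The kernel $K$ satisfies* (K1), (K2) *and* (K3).

*When they hold, the limit is $(X,Y)$, given by* (2.3).

The second theorem concerns errors with only a finite variance.

THEOREM 2. *Let Assumption* A *hold.*

(i) *Under* (K1), *the finite-dimensional distributions of $X_n$ converge to those of $X$ for every error law with finite variance. If* (K1) *fails and the errors are standard normal, then $X_n(s)$ is not bounded in probability for any $s\in S$.*

(ii) *If $K$ is absolutely continuous and $K'$ has bounded variation, then $(X_n,Y_n)\Rightarrow(X,Y)$ for every error law with finite variance, and the limit has continuous paths.*

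(iii) *Statement* (b) *with $r=2$ implies* (K1)–(K3) *with $r=2$ and $\mu=1$.*

Part (ii) covers all kernels allowed by Müller (1989). It also covers the Epanechnikov and biweight kernels, which are used in his numerical work but do not have Lipschitz second derivatives on $\mathbb R$. His statement formally includes $k=1$, that is, $\beta=2$. There the displacement of the peak has the same order as the bandwidth, his Lemma 7 does not control the second derivative, and we make no claim.

At $r=2$, parts (ii) and (iii) give an equivalence for kernels that are Lipschitz near zero and consist of finitely many convex or concave pieces. For such a kernel, (a) holds if and only if it is Lipschitz. We do not obtain a characterization of general kernels at $r=2$.

COROLLARY 1. *Assume either* (c) *and $E|\varepsilon_1|^r<\infty$ with $r>2$, or the hypotheses of Theorem* 2(ii). *If $\hat s\to_p s$ and $\hat t\to_p t$, where $s$ and $t$ are interior to $S$ and $T$, then*

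$$\big(X_n(\hat s),Y_n(\hat s,\hat t)\big)\to_{\mathscr D}\big(X(s),Y(t)\big).$$

PROOF. The vector $(X_n,Y_n,\hat s,\hat t)$ converges jointly, and evaluation is continuous at continuous functions. □

The exchange between moments and roughness already appears in a standard family of kernels.

COROLLARY 2. *Under Assumption* A, *let $K(v)=q(v)(1-v^2)^\nu$ on $(-1,1)$, where $\nu\ge0$ and $q$ is a polynomial with $q(1)\ne0$. For $r\ge2$, statement* (a) *holds if and only if*

$$\nu>\frac12\qquad\text{and}\qquad r\ge\frac{2\beta}{2+\nu(\beta-2)}.$$

PROOF. Condition (K1) holds exactly when $\nu>1/2$. If $\nu\ge1$, then $K'$ has bounded variation and the condition on $r$ is automatic. Let $1/2<\nu<1$. Splitting the integral at distance $2\tau$ from $\pm1$ gives $d(\tau)=O(\tau^{\nu-1/2})$, so (K2) holds. Condition (K3) holds exactly when $\mu\le\nu$, which is the stated inequality for $r$. Now apply Theorems 1 and 2. □

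For example, with $\beta=3$ and $K(v)$ proportional to $(1-v^2)_+^{2/3}$, the exact moment order is $9/4$. For each smaller order $r\ge2$ there is an error law with a finite $r$th moment under which $X_n(s)$ is asymptotically normal at every fixed $s$, while a consistent bandwidth choice loses the rate.

**4. Auxiliary results and proofs.** Besides standard facts, we use three results.

1. A centered stationary Gaussian process, continuous in quadratic mean and with increments of standard deviation $d(\tau)$, has a continuous version if and only if the integral in (K2) is finite. Otherwise it is almost surely unbounded on every countable dense subset of every interval [Belyaev (1961), Dudley (1967), Fernique (1975); see Marcus and Pisier (1981)]. This applies to $e^{-3\tau/2}G(e^{-\tau})$.

2. For $p>2$, independent centered variables $\xi_i$ can be constructed together with independent centered normal variables $\chi_i$ of the same variances so that $E\max_j|\sum_{i\le j}(\xi_i-\chi_i)|^p\le C_p\sum_iE|\xi_i|^p$ [Sakhanenko (1985)].

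3. A sum of independent centered variables, each bounded by $a$ and with total variance at most $v$, exceeds $x$ in absolute value with probability at most $2\{ev/(ax)\}^{x/a}$ [Bennett (1962)].

Below, $n$ is large and $C$ denotes constants that do not depend on $n$. Extend the errors to an i.i.d. sequence indexed by all integers, and put $\bar\varepsilon(x)=\varepsilon_i$ for $(i-1)/n<x\le i/n$. For $w\to0$ with $nw\to\infty$, let

$$W_n^w(v)=(nw)^{1/2}\int_0^v\bar\varepsilon(\theta+wz)\,dz.$$

By Donsker's theorem, $W_n^w\Rightarrow\sigma W$ on compact intervals. Doob's inequality gives $E\max_{|v|\le2^j}W_n^w(v)^2\le C2^j$, and summing over $j\ge 0$ yields

$$\sup_v\frac{|W_n^w(v)|}{1+|v|}=O_p(1). \tag{4.1}$$

Write $K_s=s^{-1}K(\cdot/s)$. For continuous $f$ define, by integration by parts,

$$K_s[f](u)=\int K_s(u-v)\,df(v):=\frac1s\int f(u-sx)\,dK(x).$$

Then

$$|K_s[f](u)|\le C\sup_{|v-u|\le s}|f(v)|,\qquad s\in S. \tag{4.2}$$

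The same notation and bound apply to $L$.

LEMMA 1. *Let $w\to0$ with $w\ge b$. For $|u|\le1$ and $s\in S$,*

$$\hat g_K(\theta+wu,sw)=P(wu)+A_n(s)+w^\beta\{(K_s*\varphi)(u)+R_n(u,s)\}+(nw)^{-1/2}K_s[W_n^w](u), \tag{4.3}$$

*where $A_n$ and $R_n$ are nonrandom and the Lipschitz constant of $R_n(\cdot,s)$ tends to zero uniformly in $s$. Moreover,*

$$\sup_{s\in S}|\hat\theta(sw)-\theta|=O_p(w^{\beta/2}). \tag{4.4}$$

*If $w\to0$ with $w\ge c$, then uniformly for $|u|\le1$ and $t\in T$,*

$$\hat g_L(\theta+wu,tw)=P_0(wu)+w^\alpha\{(L_t*\psi)(u)+o(1)\}+(nw)^{-1/2}L_t[W_n^w](u). \tag{4.5}$$

PROOF. Let $\bar g=g(x_i)$ on $((i-1)/n,i/n]$. Since $P+\varphi$ is continuously differentiable and $1/n=o(w^\beta)$, (2.1) shows that

$$r_n(v)=w^{-\beta}\{\bar g(\theta+wv)-P(wv)-\varphi(wv)\}$$

tends to zero uniformly on bounded sets. By the moment conditions, convolution with $K_{sw}$ changes $P$ only by a constant $A_n(s)$. This gives (4.3) with $R_n=K_s*r_n$. The Lipschitz constant of $R_n$ is at most the total variation of $K_s$ times the local supremum of $|r_n|$. The proof of (4.5) is the same, since convolution with $L_{tw}$ leaves $P_0$ unchanged.

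We have $(nw)^{-1/2}\le w^\beta$. By (4.1) and (4.2), the random part of $\hat g_K(\theta+x,sw)$ is therefore at most $O_p(1)(w^\beta+w^{\beta-1}|x|)$, uniformly in $s\in S$ and $\theta+x\in I$. The mean converges uniformly to $g$ on $I$, so $\hat\theta(sw)\to_p\theta$ uniformly in $s$.

For $x$ in a small fixed neighborhood of zero, the mean at $\theta+x$ minus the mean at $\theta$ is at most

$$P(x)-P(0)+C(|x|^\beta+w^\beta)\le-\kappa x^2/4+Cw^\beta.$$

Hence $\hat x=\hat\theta(sw)-\theta$ satisfies $\hat x^2\le O_p(1)(w^\beta+w^{\beta-1}|\hat x|)$. Since $\beta-1>\beta/2$, (4.4) follows. □

For the rest of this section put $W_n=W_n^b$, $V=1+s_b+t_b$ and

$$N=nb=b^{-2\beta},\qquad \delta=b^{\beta-2}.$$

Thus $N$ is the order of the number of observations in a window, and $\delta$ is the order of the displacement of the peak relative to the bandwidth. They satisfy

$$N^{-1/2}=\delta b^2,\qquad N^{-1/2}\delta^{\mu-1}=N^{-1/r}. \tag{4.6}$$

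Define

$$\Delta[f](h,s)=\delta^{-1}\{K_s[f](\delta h)-K_s[f](0)\}.$$

The variable $X_n(s)$ maximizes, over those $h$ with $\theta+b\delta h\in I$,

$$Q_n(h,s)=\frac{\hat g_K(\theta+b\delta h,sb)-\hat g_K(\theta,sb)}{(b\delta)^2}=D_n(h,s)+\Delta[W_n](h,s),$$

where $D_n$ is nonrandom. The derivative $K_s*\varphi'$ of $K_s*\varphi$ is jointly continuous and equals $s^{\beta-1}B_K$ at zero. So (4.3) gives, uniformly in $s\in S$,

$$|D_n(h,s)|\le C(1+h^2),\qquad |h|\le\delta^{-1}, \tag{4.7}$$

$$D_n(h,s)=-\tfrac12\kappa h^2+hs^{\beta-1}B_K+o(1)(1+h^2),\qquad |h|\le\delta^{-3/4}. \tag{4.8}$$

Let $J_i$ be the interval of length $1/N$ on which $\theta+bv\in((i-1)/n,i/n]$. Then

$$\Delta[W_n]=\sum_i\varepsilon_i\omega_i,\qquad \omega_i(h,s)=\frac{N^{1/2}}\delta\int_{J_i}\{K_s(\delta h-v)-K_s(-v)\}\,dv. \tag{4.9}$$

We repeatedly use the following consequence of the Cauchy–Schwarz inequality:

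$$\sum_i\Big(N^{1/2}\int_{J_i}f\Big)^2\le\|f\|_2^2. \tag{4.10}$$

LEMMA 2. *Let $S'\subset S$. Suppose that $\sup_{S'}|H_n|=O_p(1)$ and*

$$\Delta[W_n](h,s)=hH_n(s)+o_p(1)(1+h^2)$$

*uniformly for $|h|\le\delta^{-1}$ and $s\in S'$. Then $X_n(s)=\kappa^{-1}\{s^{\beta-1}B_K+H_n(s)\}+o_p(1)$ uniformly on $S'$.*

PROOF. Call the leading term $\bar X_n(s)$. By (4.4), $\sup_S|X_n|=O_p(\delta^{-1/2})$. Hence, with probability tending to one, (4.8) applies at both $X_n(s)$ and $\bar X_n(s)$ for all $s\in S'$. The inequality $Q_n(X_n(s),s)\ge Q_n(\bar X_n(s),s)$ then gives

$$\tfrac12\kappa(X_n-\bar X_n)^2\le o_p(1)(2+X_n^2+\bar X_n^2)$$

uniformly on $S'$. It remains to use $X_n^2\le2(X_n-\bar X_n)^2+2\bar X_n^2$. □

The next lemma linearizes the noise without a second derivative of $K$.

LEMMA 3. *Assume* (K1).

(i) *If $G$ has a continuous version on $S$, then*

$$E\sup_{h\in\mathbb R,\ s\in S}\frac{|\Delta[W](h,s)-hG(s)|}{1+h^2}\to0.$$

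(ii) *If $S'$ is finite, the hypothesis of Lemma* 2 *holds with $H_n(s)=\int K_s'(-v)\,dW_n(v)$, and $H_n\to_{\mathscr D}\sigma G$ on $S'$.*

PROOF. (i) Put $G_u(s)=\int K_s'(u-v)\,dW(v)$. Each $G_u$ has the law of $G=G_0$. We may thus regard it as a Gaussian element of $\mathscr C(S)$, whose norm $\|G_u\|$ is integrable.

For fixed $s$, the map $u\mapsto G_u(s)$ is continuous in quadratic mean. The expected modulus of continuity of $G_u$ does not depend on $u$. Passing to a finite net in $S$, we conclude that $E\|G_u-G_{u'}\|\to0$ as $u'\to u$. In particular, $u\mapsto G_u$ has a jointly measurable version.

The stochastic Fubini theorem gives $\Delta[W](h,s)=\int_0^hG_{\delta z}(s)\,dz$ almost surely for each $(h,s)$. Both sides are continuous, so the identity holds simultaneously in $(h,s)$. The supremum in (i) is therefore at most

$$\int_{\mathbb R}\frac{\|G_{\delta z}-G_0\|}{1+z^2}\,dz, \tag{4.11}$$

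whose expectation tends to zero by dominated convergence.

(ii) Fix $s$, and use (4.11) with $G_u$ replaced by $G_{n,u}=\int K_s'(u-v)\,dW_n(v)$. By (4.10),

$$E(G_{n,u}-G_{n,0})^2\le\sigma^2\|K_s'(\cdot+u)-K_s'\|_2^2.$$

The right side is bounded and tends to zero with $u$, which proves the first claim. For the second, approximate $K_s'$ in $L^2$ by step functions, and use (4.10) and Donsker's theorem. □

The moment condition enters through the following coupling.

LEMMA 4. *Assume either that $r>2$, $E|\varepsilon_1|^r<\infty$ and* (K1), (K3) *hold, or that $K$ is absolutely continuous with $K'$ of bounded variation. For each $n$, the errors and a Brownian motion $W$ can be constructed on one space so that, for some constants $\sigma_n\to\sigma$,*

$$\sup_{|v|\le V}|W_n(v)-\sigma W(v)|\to_p0,\qquad \sup_{|h|\le\delta^{-1},\ s\in S}\frac{|\Delta[W_n-\sigma_nW](h,s)|}{1+h^2}\to_p0. \tag{4.12}$$

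PROOF. If $K'$ has bounded variation, the first relation follows from Donsker's theorem and the Skorokhod representation. Applying (4.2) to $K'$ gives $|\Delta[f](h,s)|\le C|h|\sup_{|v|\le V}|f(v)|$. This yields the second relation with $\sigma_n=\sigma$.

In the other case we may assume $r\le r_0$, since (K1) implies (K3) for $r_0$. Then $1/2\le\mu<1$. Only the $O(N)$ indices for which $J_i$ meets $[-V,V]$ are involved.

*Small errors.* Put $\gamma=1/(4\beta)$. Let $\xi_i$ be $\varepsilon_i1\{|\varepsilon_i|\le N^\gamma\}$ minus its mean, and let $\sigma_n^2=\operatorname{var}\xi_i$. Define $U_n$ from the $\xi_i$ as $W_n$ is defined from the $\varepsilon_i$.

Sakhanenko's inequality with $p=1/\gamma$ couples the partial sums of the $\xi_i$ with normal partial sums to within $O_p(N^{2\gamma})=O_p(b^{-1})$. Embed the normal variables as increments of a Brownian motion over the $J_i$, and adjoin the $\varepsilon_i$ according to their conditional laws given the $\xi_i$. By (4.6),

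$$\sup_{|v|\le V}|U_n-\sigma_nW|=O_p\big(N^{-1/2}\{b^{-1}+(\log N)^{1/2}\}\big)=o_p(\delta).$$

By (4.2), $\Delta[U_n-\sigma_nW]=o_p(1)$ uniformly.

The variables $\zeta_i=\varepsilon_i-\xi_i$ are centered and their variance tends to zero. Doob's inequality now gives the first relation in (4.12). It remains to show that $\sum_i\zeta_i\bar\omega_i\to_p0$ uniformly, where $\bar\omega_i=\omega_i/(1+h^2)$.

*The weights.* Let $J_{i_0}$ contain zero. We claim that

$$\sum_i\bar\omega_i^2\le C,\qquad |\bar\omega_i|\le e_i:=C_0\min\{b^2,(1+|i-i_0|)^{-1/r}\}. \tag{4.13}$$

The first bound follows from (4.10) and (K1). The bound $C_0b^2$ follows from the boundedness of $K$ and (4.6). Finally, by (K3) and the boundedness of $K$, the integrand in (4.9) is at most $C|v|^{-1/r}|\delta h|^\mu$ in absolute value. Therefore

$$|\omega_i|\le C|h|^\mu N^{1/r-1/2}\delta^{\mu-1}(1+|i-i_0|)^{-1/r},$$

and (4.6) proves the claim.

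Fix $\eta\in(0,1]$. For large $n$ we have $\eta/e_i>N^\gamma=b^{-1/2}$. Write $\zeta_i=\zeta_i'+\zeta_i''$, where the two terms are the centered versions of

$$\varepsilon_i1\{N^\gamma<|\varepsilon_i|\le\eta/e_i\}\qquad\text{and}\qquad\varepsilon_i1\{|\varepsilon_i|>\eta/e_i\}.$$

*Large errors.* Counting the indices with $e_i|\varepsilon_1|>\eta$ gives

$$\pi_n:=\sum_i\Pr(e_i|\varepsilon_i|>\eta)\le C\eta^{-r}E\big[|\varepsilon_1|^r1\{|\varepsilon_1|>\eta/(C_0b^2)\}\big]\to0.$$

Outside an event of probability at most $\pi_n$, only the centering constants remain in the $\zeta_i''$. Their squares are at most $\sigma^2\Pr(e_i|\varepsilon_i|>\eta)$. By (4.13), we then have $|\sum_i\zeta_i''\bar\omega_i|\le C\pi_n^{1/2}$ for all $(h,s)$.

*Intermediate errors.* The variables $\zeta_i'\bar\omega_i$ are bounded by $2\eta$. Their total variance is at most

$$CE\big[\varepsilon_1^21\{|\varepsilon_1|>N^\gamma\}\big]\le CN^{-\gamma(r-2)}.$$

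For fixed $x>0$ and each $(h,s)$, Bennett's inequality gives

$$\Pr\Big(\Big|\sum_i\zeta_i'\bar\omega_i\Big|>x\Big)\le C_{x,\eta}N^{-\gamma(r-2)x/(2\eta)}. \tag{4.14}$$

Since $|\zeta_i'|\le CN$ and $K$ is Hölder of order $1/2$, the sum is Hölder of order $1/2$ in $(h,s)$, with a constant bounded by a fixed power of $N$. Up to $o(1)$, its supremum is thus a maximum over a deterministic grid of $O(N^A)$ points, where $A$ does not depend on $\eta$. Choose $\eta$ so small that $\gamma(r-2)x/(2\eta)>A$, and sum (4.14) over the grid. □

PROOF OF THE DIRECT STATEMENTS. Lemmas 2 and 3(ii) give the first half of Theorem 2(i).

Now assume (c) and $E|\varepsilon_1|^r<\infty$, or the hypotheses of Theorem 2(ii). The process $G$ has a continuous version. In the first case this follows from (K2), and in the second from $G(s)=s^{-2}\int W(-sx)\,dK'(x)$. By Lemmas 3(i) and 4, Lemma 2 applies with $S'=S$ and $H_n=\sigma G$. Hence

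$$\sup_{s\in S}|X_n(s)-X(s)|\to_p0, \tag{4.15}$$

where $X$ is built from the coupled Brownian motion.

Since $c\ge n^{-1/5}$ and $\beta>2$, we have $\{\hat\theta(sb)-\theta\}/c=O_p(b^{\beta-1}/c)=o_p(1)$, uniformly in $s$. Since $c^\alpha\ge b^\beta$, we also have

$$P_0(\hat\theta(sb)-\theta)-g(\theta)=O_p(b^{2\beta-2})=o_p(c^\alpha).$$

Apply (4.5) with $w=c$, noting that $(nc)^{-1/2}=c^\alpha$. The asymptotic equicontinuity of $W_n^c$ gives

$$Y_n(s,t)=t^\alpha B_L+L_t[W_n^c](0)+o_p(1) \tag{4.16}$$

uniformly on $S\times T$. The leading term is a continuous map of $W_n^c\in\mathscr C[-V,V]$ into $\mathscr C(T)$. If $\alpha=\beta$, then $W_n^c=W_n$, and (4.12), (4.15) and (4.16) finish the proof.

If $\alpha<\beta$, the restriction of $W_n^c$ to $[-V,V]$ uses a block of $O(nc)=o(N)$ errors. Deleting this block changes $W_n$ by $o_p(1)$. Hence $(W,W_n^c)\Rightarrow(W,\sigma\widetilde W)$ with independent components. The process $X$ is a fixed measurable function of $W$, and the law of $W$ does not depend on $n$. By Lusin's theorem, $(X,W_n^c)\Rightarrow(X,\sigma\widetilde W)$. Now (4.15) and (4.16) finish the proof. □

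We turn to necessity and take the three conditions in order.

LEMMA 5. *If the errors are standard normal and $X_n(s)=O_p(1)$ for one $s\in S$, then* (K1) *holds.*

PROOF. We may take $\sup_{|v|\le V}|W_n-W|=O_p\{(\log N/N)^{1/2}\}=o_p(\delta)$. By (4.2), $\Delta[W_n]=\Delta[W]+o_p(1)$ uniformly for $|h|\le\delta^{-1}$. Put $Z=K_s[W]$ and

$$M(\rho)=\max_{|u|\le\rho}\{Z(u)-Z(0)\},\qquad m(\rho)=EM(\rho).$$

The modulus of continuity of $W$ and (4.2) give $m(\rho)=O(\rho^{1/3})$.

Let $\tau(\rho)^2=\max_{|u|\le\rho}\operatorname{var}\{Z(u)-Z(0)\}$. Since $M(\rho)\ge\{Z(u)-Z(0)\}_+$ for $|u|\le\rho$, we have $\tau(\rho)\le(2\pi)^{1/2}m(\rho)$. The Gaussian Poincaré inequality gives $\operatorname{var}M(\rho)\le\tau(\rho)^2$. Therefore

$$EM(\rho)^2\le9m(\rho)^2. \tag{4.17}$$

Fix $\eta\in(0,1/9)$ so small that $q=(1-3\sqrt\eta)^{-1}<2^{1/3}$. Choose $H\ge1$ with $\Pr(|X_n(s)|>H)\le\eta/2$ for large $n$. For every small $\rho$ there is an $n$ with $H\le\rho/\delta\le2H$. If $|X_n(s)|\le H$, the maxima of $Q_n(\cdot,s)$ over $|h|\le2\rho/\delta$ and over $|h|\le\rho/\delta$ coincide. By (4.7), there is thus a constant $C$ such that

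$$\Pr\{M(2\rho)-M(\rho)>C\rho\}\le\eta$$

for all small $\rho$. By (4.17) and the Cauchy–Schwarz inequality,

$$m(2\rho)-m(\rho)\le C\rho+3\sqrt\eta\,m(2\rho).$$

Iteration gives

$$m(\rho)\le q^jm(2^{-j}\rho)+C\rho\sum_{i\ge1}(q/2)^i.$$

The first term tends to zero as $j\to\infty$, so $m(\rho)=O(\rho)$. Consequently $\|K_s(\cdot+\rho)-K_s\|_2\le\tau(\rho)=O(\rho)$. This bound on the difference quotients implies (K1). □

LEMMA 6. *Suppose that* (K1) *holds and* (K2) *fails. For normal errors there are $\hat s\to_p s_0$ with $|X_n(\hat s)|\to_p\infty$.*

PROOF. By the first result quoted above, for all large $j$ there is a finite set $S_j\subset[s_0,s_0+1/j]$ with $\Pr(\max_{S_j}|X|>j)>1-1/j$. By the direct half of Theorem 2(i), there are increasing $n_j$ such that

$$\Pr\big(\max_{S_j}|X_n|>j\big)>1-2/j\qquad(n\ge n_j).$$

For $n_j\le n<n_{j+1}$, let $\hat s$ maximize $|X_n|$ over $S_j$. □

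For (K3), the bandwidth is chosen to place one large error where the kernel is roughest.

LEMMA 7. *Let $r\ge2$, and suppose that* (K1) *holds and* (K3) *fails. There are a symmetric error law with a finite $r$th moment and $\hat s\to_p s_0$ such that $|X_n(\hat s)|\to_p\infty$ along a subsequence.*

PROOF. Necessarily $1/2<\mu\le1$. Put $M(x,\rho)=\max_{|z|\le\rho}K(x+z)$, and consider

$$|x|^{1/r}\rho^{-\mu}\{M(x,2\rho)-M(x,\rho)\},\qquad x\ne0,\ 0<\rho\le1/2.$$

If this were bounded both for $K$ and for $-K$, summing over dyadic values of $\rho$ would give (K3). We assume it is unbounded for $K$. In the other case the argument below applies with $-a_j$ in place of $a_j$.

For each $j$ we can thus find $\Lambda_j\ge4^j$, as large as we please, and $x_j,\rho_j$ such that

$$M(x_j,2\rho_j)-M(x_j,\rho_j)\ge\Lambda_j|x_j|^{-1/r}\rho_j^\mu. \tag{4.18}$$

Here $|x_j|\le2$, and $\rho_j$ is as small as we please if $\Lambda_j$ is large. Choose $n=n_j$ with $j\le\rho_j/\delta\le2j$, and put $m_j=N|x_j|$. The left side of (4.18) is at most $C\rho_j^{1/2}$. By (4.6),

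$$Cm_j^{1/r}\ge\Lambda_jN^{1/r}\delta^{\mu-1/2}=\Lambda_j(N\delta)^{1/2}\ge\Lambda_j.$$

So $m_j$ is also as large as we please. Define

$$a_j=2^{-j}m_j^{1/r},\qquad p_j=j^2/m_j.$$

Choose the $\Lambda_j$ successively so large that $n_j$ and $a_j$ are strictly increasing, $\rho_j\to0$ and $\sum_jp_j\le1/4$. Let the error law put mass $p_j$ at each of $\pm a_j$ and the remaining mass at zero. Then $E|\varepsilon_1|^r=2\sum_jj^22^{-jr}<\infty$.

Take $n=n_j$ with $j$ large. Let $v_i$ be the midpoint of $J_i$, and let

$$\mathscr I=\{i:-v_i/x_j\in[s_0,s_0+1/j]\}.$$

This set has $m_j/j+O(1)$ elements, so $p_j|\mathscr I|\to\infty$. With probability tending to one, some $i\in\mathscr I$ has $y_i-g(x_{i,n})=a_j$, where $x_{i,n}$ is the $i$th design point. Let $\iota$ be the first such index, and put $\hat s=-v_\iota/x_j$. If there is no such index, or if $n$ is not in the subsequence, put $\hat s=s_0$.

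By (4.9), (4.6) and the Hölder continuity of order $1/2$,

$$\varepsilon_\iota\omega_\iota(h,\hat s)=\frac{2^{-j}|x_j|^{1/r}}{\hat s\,\delta^\mu}\Big\{K\Big(x_j+\frac{\delta h}{\hat s}\Big)-K(x_j)\Big\}+O(b^2), \tag{4.19}$$

uniformly in $h$.

Given $\iota$, the value $\hat s$ is fixed, and the other errors are independent with second moments at most $2\sigma^2$. Their means vanish, except at the indices in $\mathscr I$ preceding $\iota$, where they are at most $2a_jp_j$ in absolute value. The vector of means thus has Euclidean norm at most

$$2a_jp_j|\mathscr I|^{1/2}\le C2^{-j}j^2m_j^{1/r-1/2}\le C.$$

By (4.10), $\sum_i(\partial_h\omega_i)^2\le C$. Hence $E\big[\,|\partial_h\sum_{i\ne\iota}\varepsilon_i\omega_i(h,\hat s)|\ \big|\ \iota\,\big]\le C$. Integrating over $h$ and using (4.7), we obtain

$$\sup_{|h|\le4s_bj}|Q_n(h,\hat s)-\varepsilon_\iota\omega_\iota(h,\hat s)|=O_p(j^2). \tag{4.20}$$

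If $|h|\le s_aj$, then $|\delta h/\hat s|\le\rho_j$. On the other hand, $\delta h/\hat s$ covers $[-2\rho_j,2\rho_j]$ as $h$ ranges over $|h|\le4s_bj$. By (4.18)–(4.20),

$$\max_{|h|\le4s_bj}Q_n(h,\hat s)-\max_{|h|\le s_aj}Q_n(h,\hat s)\ge\frac{2^{-j}\Lambda_j}{s_b}\Big(\frac{\rho_j}\delta\Big)^\mu-O_p(j^2)\ge\frac{2^j}{s_b}-O_p(j^2).$$

Therefore $|X_n(\hat s)|>s_aj$ with probability tending to one. □

PROOF OF THEOREMS 1 AND 2. We have proved that (c) implies (a) with limit (2.3), as well as Theorem 2(ii) and the first half of Theorem 2(i). Lemma 5 is the second half of Theorem 2(i). Statement (a) gives $\sup_S|X_n|=O_p(1)$ and hence (b). Finally, for any $r\ge2$, (b) implies (K1) by Lemma 5 with $\hat s=s_0$. It then implies (K2) and (K3) by Lemmas 6 and 7. This completes Theorem 1 and proves Theorem 2(iii). □

**5. A procedure for peaks of unknown smoothness.** The plug-in rule of Müller (1989) presupposes the order of the bias. Since our theorems allow any real $\beta>2$, this order can instead be estimated. Comparing several bandwidths to estimate the order of a bias is an established idea; see Drees and Kaufmann (1998) and Kotlyarova, Schafgans and Zinde-Walsh (2016).

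Fix an integer $k\ge2$. Let the moments of $K$ of orders $1,\dots,k-1$ vanish, and those of $L$ of orders $1,\dots,k$. Then the moment conditions of Assumption A hold with $\alpha=\beta$ for every $\beta\in(2,k+1]$. The procedure has three steps.

1. Put $w_1=n^{-1/(2k+4)}$, $w_2=w_1^{1/2}$ and $\tilde\theta=\hat\theta(w_1)$. With $\Psi(x,w)=\hat g_K(x,2w)-\hat g_K(x,w)$, compute for $w=w_1,w_2$

$$F(w)=\frac{\log n}w\Big\{\Psi\Big(\tilde\theta+\frac w{\log n},w\Big)-\Psi(\tilde\theta,w)\Big\}.$$

2. Compute the variance estimate $\hat\sigma^2=\sum_{i=2}^n(y_i-y_{i-1})^2/(2n-2)$ of Rice (1984), and

$$\hat\beta=1+\frac{\log|F(w_1)/F(w_2)|}{\log(w_1/w_2)},\qquad \hat B_K=\frac{F(w_1)}{(2^{\hat\beta-1}-1)w_1^{\hat\beta-1}},\qquad \hat B_L=\frac{\hat g_L(\tilde\theta,2w_1)-\hat g_L(\tilde\theta,w_1)}{(2^{\hat\beta}-1)w_1^{\hat\beta}}.$$

3. Use the bandwidths

$$\hat b=\Big(\frac{3\hat\sigma^2\|K'\|_2^2}{(2\hat\beta-2)\hat B_K^2\,n}\Big)^{1/(2\hat\beta+1)},\qquad \hat c=\Big(\frac{\hat\sigma^2\|L\|_2^2}{2\hat\beta\hat B_L^2\,n}\Big)^{1/(2\hat\beta+1)}.$$

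If an expression is undefined, any default value may be used.

COROLLARY 3. *Let Assumption* A *hold with $\alpha=\beta\in(2,k+1]$ and kernels as above. Suppose that $K$ is absolutely continuous with $K'$ of bounded variation, and that $B_K\ne0$ and $B_L\ne0$. For every error law with finite variance,*

$$\Big(n^{(\beta-1)/(2\beta+1)}\{\hat\theta(\hat b)-\theta\},\ n^{\beta/(2\beta+1)}\{\hat g_L(\hat\theta(\hat b),\hat c)-g(\theta)\}\Big)\to_{\mathscr D}\big(X(s^*),Y(t^*)\big).$$

*Convergence of the first component does not require $B_L\ne0$.*

PROOF. We use Lemma 1 with $S=T=[1,2]$. By (4.4), $\tilde\theta-\theta=o_p(w_1)$. For $w=w_1,w_2$ we have $(nw)^{-1/2}\le w^\beta n^{-1/(4k+8)}$, so the noise is negligible even after multiplication by $\log n$. The terms $P$ and $A_n$ of (4.3) cancel in $F$, and $P_0$ cancels in $\hat B_L$. Thus (4.3) and (4.5) give

$$F(w)=w^{\beta-1}\{(2^{\beta-1}-1)B_K+o_p(1)\},$$

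$$\hat g_L(\tilde\theta,2w_1)-\hat g_L(\tilde\theta,w_1)=w_1^\beta\{(2^\beta-1)B_L+o_p(1)\}.$$

It follows that $\hat\beta-\beta=o_p(1/\log n)$, and then that $\hat B_K\to_pB_K$ and $\hat B_L\to_pB_L$. Uniform continuity of $g$ and the law of large numbers give $\hat\sigma\to_p\sigma$. Hence $\hat b/b\to_ps^*$ and $\hat c/c\to_pt^*$. Apply Corollary 1 with intervals containing $s^*$ and $t^*$ in their interiors. □

Corollary 3 concerns each fixed $g$ satisfying (2.1). It makes no claim about risks uniformly over smoothness classes, the form of adaptation studied for density modes by Klemelä (2005). We have not examined the finite-sample behavior of the procedure.
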